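# A macroscopic theory of emergence-oriented circular formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies large groups of unicycles in cyclic pursuit under steering laws that prescribe neither radius nor spacing. We treat every smooth memoryless law that leaves circular formations invariant and lets a unicycle track a straight-moving leader exponentially. The law of Yao, Yao and Hu belongs to this class for every gain. The $n$ unicycles start on a loop with gaps of order one and bounded bending at the scale of the loop, and $n$ is large. We first prove that no law in the class can change the isoperimetric ratio of the loop by a fixed amount in less than order $n^4$ time. Next, suppose that the loop has turning number $\pm1$ and is nearly isoperimetric, within a margin independent of $n$. Then the group converges to a regular circular formation on exactly this time scale. Up to a bounded error, the radius is that of the circle enclosing the initial area, and each final gap is given by an explicit formula up to $O(n^{-1/2})$. These formulas extend to loops of any shape whose gaps and bending remain bounded. Finally, for a group sampled from an arbitrary smooth closed curve, we identify the macroscopic motion on the time scale $n^3$. It is the integrable planar filament flow, whose curvature solves the modified Korteweg–de Vries equation. The law and the spacing enter this limit through a single explicit constant.

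## 1 Introduction

How a group comes to circle when no member knows the circle is a basic question in multi-agent coordination. Cyclic pursuit of unicycles is a standard model for it, since each agent observes only one other agent and can only steer.

Early works on this model obtain equally spaced formations and analyze them by linearization (Marshall et al., 2004, 2006; Zheng et al., 2009). Global results are available when all agents are given a radius in advance (Sepulchre et al., 2007, 2008). Yao et al. (2025) take a different route. Under their emergence-oriented law, every circular formation is an equilibrium, so the initial condition selects the radius and the spacing. They establish local stability for $n\le3$ and near equally spaced formations, and they ask for a scalable analysis and for convergence at the macroscopic scale. Their later work shows, for every $n$ and one particular gain, that regular formations are locally stable and irregular ones are unstable (Yao et al., 2026, and references therein).

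These results for general $n$ are spectral. They do not say which circle emerges, how long it takes to emerge, or how the region of attraction depends on $n$. Nor do they describe the group while it is far from a circle.

Other local rules have been related to the straightening and shortening of curves (Bruckstein, 1993; Smith et al., 2007). A law that preserves every circle must behave differently. The closest geometric precedent is the bicycle correspondence, in which two points move at equal speeds and a fixed distance. It is known to be tied to the filament equation (Bor et al., 2020), but it is an exact relation between two curves rather than a feedback system.

In this paper we develop a nonlinear theory, with constants independent of $n$, for the whole class of emergence-oriented laws in Definition 1. The group is large and starts on a loop with gaps of order one and bounded bending (Definition 3). There are three contributions.

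First, we prove a limitation shared by all these laws. Changing the isoperimetric ratio by a fixed amount takes time of order at least $n^4$, that is, order $n^3$ laps (Theorem 7).

Second, we determine the formation that emerges. If gaps and bending remain bounded, the group converges to a circular formation whose radius and gaps are asymptotically explicit functions of the initial state (Theorem 8). This hypothesis holds for nearly isoperimetric loops of turning number $\pm1$, with a margin independent of $n$. For them, the time scale $n^4$ is attained (Theorem 9).

Third, we derive the macroscopic equation of motion. On the time scale $n^3$, a group sampled from any smooth closed curve follows the planar filament flow of Goldstein and Petrich (1991), with an explicit rate (Theorem 10). Large groups therefore carry shape waves governed by a soliton equation, whichever law they use, unless one coefficient vanishes.

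Three ideas are borrowed. The bending estimate uses storage functions in the sense of Willems (1972). The use of the isoperimetric deficit to control curvature follows work on curve diffusion (Wheeler, 2013). The comparison with the limit flow adapts the method that Jerrard and Smets (2015) introduced for the binormal flow.

Section 2 sets up the problem, and Section 3 derives the uniform estimates and the lower bound. Sections 4 and 5 treat convergence and the macroscopic limit. Section 6 specializes the results to the law of Yao et al., and Section 7 concludes. The longer proofs are collected in the appendix.

## 2 Problem formulation and preliminaries

### 2.1 Cyclic pursuit model

Unicycle $i\in\{1,\dots,n\}$ follows its leader $i+1$ modulo $n$. With the common speed normalized to one,
$$\dot z_i=u_i:=[\cos\theta_i,\sin\theta_i]^\top,\qquad \dot\theta_i=\omega_i .$$
Let $\rho_i>0$ and $\alpha_i$ be the distance and the bearing from $i$ to $i+1$. Set
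$$\kappa_i:=\frac{2\sin\alpha_i}{\rho_i},\qquad \delta_i:=\theta_{i+1}-\theta_i-2\alpha_i ,$$
with angles taken in $[-\pi,\pi)$. The circle that is tangent to $u_i$ at $z_i$ and passes through $z_{i+1}$ has curvature $\kappa_i$. The leader crosses this circle at the angle $\delta_i$. In the notation of Yao et al. (2025), $\delta_i=\pi-2\alpha_i-\beta_i$ mod $2\pi$.

We call $(\rho_i,\alpha_i,\delta_i)$ the state of *link* $i$. It satisfies
$$\begin{aligned}\dot\rho_i&=\cos(\alpha_i+\delta_i)-\cos\alpha_i,\\ \dot\alpha_i&=\frac{\sin\alpha_i+\sin(\alpha_i+\delta_i)}{\rho_i}-\omega_i,\\ 2\dot\alpha_i+\dot\delta_i&=\omega_{i+1}-\omega_i .\end{aligned}\tag{1}$$
A *circular formation* is a state in which all $\delta_i$ vanish and all $\kappa_i$ have the same nonzero value. It is *regular* if $|\sum_i\alpha_i|=\pi$. Unicycles are treated as points, and only the separation of consecutive ones is considered.

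### 2.2 Emergence-oriented laws

**Definition 1.** A law $\omega_i=\Omega(\rho_i,\alpha_i,\delta_i)$ is *emergence-oriented* if $\Omega$ is smooth on a neighborhood of the axis $\{\rho>0,\ \alpha=\delta=0\}$ and
$$\Omega(\rho,\alpha,0)=\frac{2\sin\alpha}{\rho},\qquad b(\rho):=1-\rho\,\partial_\delta\Omega(\rho,0,0)>0 .$$

**Remark 2.** The first condition says that circular formations in the domain of the law are invariant. The second says that a unicycle tracks a straight-moving leader exponentially. Indeed, the linearized $(\alpha,\delta)$ dynamics then have characteristic polynomial $(\rho\lambda)^2+(1+b)\rho\lambda+2b$.

The law of Yao et al. (2025) is
$$\Omega=\frac{2\sin\alpha}{\rho}+\frac{k}{\rho}\big(\cos\alpha-\cos(\alpha+\delta)\big).\tag{2}$$
It is emergence-oriented with $b\equiv1$ for every $k\in\mathbb R$. For $k=0$ it is the pure pursuit law (Coulter, 1992).

### 2.3 Large loops

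**Definition 3.** Let $I\subset(0,\infty)$ be a compact interval and let $M>0$. A state is *$(I,M)$-admissible* if
$$\rho_i\in I\ \text{ for all } i,\qquad \sum_{i=1}^n(\alpha_i^2+\delta_i^2)\le \frac Mn .$$

This is a discrete bound on the bending energy of the loop rescaled by $1/n$. It is met when the unicycles sit on the $n$-fold dilation of a fixed smooth closed curve, with tangent headings and arbitrary gaps of order one.

Join each $z_i$ to $z_{i+1}$ by the circular arc that leaves $z_i$ along $u_i$. This arc has length $L_i=\rho_i\alpha_i/\sin\alpha_i$, and the arcs form a closed curve $\Gamma$ with corner angles $\delta_i$. Its length, signed area, isoperimetric ratio and turning number are
$$L=\sum_iL_i,\qquad A=\frac12\oint_\Gamma z\times dz,\qquad Q=\frac{4\pi A}{L^2},\qquad p=\frac1{2\pi}\sum_i(2\alpha_i+\delta_i).$$
The isoperimetric inequality gives $|Q|\le1$, with equality in a regular circular formation. For large $n$, the integer $p$ is constant while the state remains admissible.

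Throughout, an emergence-oriented law is fixed. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, these constants, those in $O(\cdot)$, and the threshold in "for large $n$" depend only on the law, $I$ and $M$. We write $\|x\|^2=\sum_ix_i^2$, $\bar\kappa=\frac1n\sum_i\kappa_i$, $J$ for rotation by $\pi/2$, and $j$ for the imaginary unit.

## 3 Estimates uniform in the group size

### 3.1 Link coordinates

All emergence-oriented laws share a normal form. In it, each link has a corrected length $\ell$ that never increases.

**Lemma 4.** (i) Near any compact segment of the axis, the link state has smooth coordinates $(\ell,\kappa,q)$, where $\ell=\ell(\rho,\alpha)=\rho+O(\alpha^2)$, such that
$$\dot\kappa=q,\qquad \dot\ell=-mq^2,\qquad \omega=\kappa+aq,\qquad \delta=fq .\tag{3}$$
Here $m,a,f$ are smooth functions of $(\ell,\kappa,q)$. Their values at $\kappa=q=0$ are
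$$m_0=\frac{\ell^4}{8b^2},\qquad a_0=\frac{(1-b)\ell}{2b},\qquad f_0=\frac{\ell^2}{2b},\qquad b=b(\ell).$$
The bearing is a function of $(\ell,\kappa)$ with $2\alpha=\ell\kappa+O(\kappa^3)$, and $e:=2\partial_\kappa\alpha$ satisfies
$$2f=e^2+2ae+O(\kappa^2)\quad\text{at }q=0.\tag{4}$$

(ii) The velocity $V_i$ of arc $i$ along its left normal satisfies $|V_i|\le C|q_i|$ and $\int_0^{L_i}V_i=h_iq_i$. Here $h$ is a smooth function of $(\ell,\kappa,q)$ whose value at $\kappa=q=0$ is
$$h_0(\ell)=\frac{3-b(\ell)}{12\,b(\ell)}\,\ell^3 .\tag{5}$$
Moreover,
$$\dot A=-\sum_ih_iq_i,\qquad \dot L=-\sum_i\big(1-\cos\delta_i+\kappa_ih_iq_i\big).\tag{6}$$

Appendix A.1 gives the proof.

For large $n$, every link of an admissible state lies in this chart, and
$$\|\kappa\|^2+\|q\|^2\le C/n,\qquad \sum_i|\kappa_i|\le C,\qquad |\bar\kappa|\le C/n .\tag{7}$$

### 3.2 Bending, area and spacing

Define
$$E_\mu:=\sum_i\big((\kappa_i-\mu)^2+q_i^2\big),\qquad \Lambda(t):=\int_0^t\|q\|^2,\qquad G(\rho):=\int_1^\rho\frac{dx}{m_0(x)} .$$
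By (3), $\Lambda$ measures the length lost by the loop. The central estimate says that bending can grow only at the expense of length, however long the time interval.

**Lemma 5.** Let a solution be $(I,M)$-admissible on $[t_0,t_1]$, and let $\mu=0$ or $\mu=\bar\kappa(t_0)$. For large $n$,
$$E_\mu(t_1)+\int_{t_0}^{t_1}\|\dot q\|^2\le C_0E_\mu(t_0)+\frac{C}{n^2}\int_{t_0}^{t_1}\|q\|^2,$$
where $C_0$ does not depend on $M$.

Appendix A.2 gives the proof.

The next lemma shows that area is nearly conserved. It also shows that all gaps shrink by a common rule.

**Lemma 6.** Let a solution be $(I,M)$-admissible on $[0,t]$. For large $n$, uniformly in $t$:

(a) $\Lambda(t)\le C\min\{n,\ (1+\sqrt t)/n\}$;

(b) $c\Lambda(t)-C/n\le L(0)-L(t)\le C\Lambda(t)+C/n$;

(c) $|A(t)-A(0)|\le C(1+\Lambda(t))$;

(d) $G(\rho_i(t))=G(\rho_i(0))-\Lambda(t)/n+O(n^{-1/2})$ for every $i$.

Appendix A.3 gives the proof.

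### 3.3 A lower bound on the formation time

**Theorem 7.** Given $(I,M)$, there are $(I',M')$ and $\epsilon_1>0$ with the following property for large $n$. A solution that starts $(I,M)$-admissible exists and remains $(I',M')$-admissible as long as $\Lambda(t)\le\epsilon_1n$. This includes the interval $0\le t\le cn^4$, on which
$$|Q(t)-Q(0)|\le C\,\frac{1+\sqrt t}{n^2}.$$

**Proof.** Let $I'$ contain $I$ in its interior. Suppose the solution is $(I',M')$-admissible on $[0,t]$. For large $n$, the sum $\sum_i(\alpha_i^2+\delta_i^2)$ is comparable to $E_0$, with constants independent of $M'$. Lemmas 5 and 6(d) therefore give
$$\sum_i(\alpha_i^2+\delta_i^2)(t)\le\frac{C_1M}n+\frac{C\Lambda(t)}{n^2},\qquad |\rho_i(t)-\rho_i(0)|\le C\Big(\frac{\Lambda(t)}n+n^{-1/2}\Big),$$
where $C_1$ is independent of $M'$.

Fix $M'=(C_1+2)M$, and then choose $\epsilon_1$ small. While $\Lambda(t)\le\epsilon_1n$, both admissibility conditions hold strictly. Admissible states form a compact subset of the domain of the law, so the solution continues and stays admissible. By Lemma 6(a), reaching $\Lambda=\epsilon_1n$ takes time at least $cn^4$. The bound on $Q$ follows from Lemma 6(a)–(c) and $L\ge cn$. $\square$

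Thus a change of $Q$ by a fixed $\eta\in(0,1)$ requires time at least $c\eta^2n^4$ once $n$ is large, depending on $\eta$. No choice of emergence-oriented law improves this exponent.

## 4 Emergent radius and spacing

### 4.1 Loops of arbitrary shape

**Theorem 8.** Let $n$ be large, and let a solution be $(I,M)$-admissible for all $t\ge0$. Then $p\neq0$, and the link states converge to a circular formation that rotates in the direction $\operatorname{sign}p$. Its radius and gaps satisfy
$$R=\sqrt{\frac{A(0)}{\pi p}}+O(1),\qquad \bar\rho_i=G^{-1}\big(G(\rho_i(0))-\lambda\big)+O(n^{-1/2}),\tag{8}$$
where $\lambda$ is the unique solution of
$$\sum_iG^{-1}\big(G(\rho_i(0))-\lambda\big)=2\sqrt{\pi pA(0)} .\tag{9}$$

**Proof.** Put $\Delta_i=\kappa_{i+1}-\kappa_i$. By Lemmas 5 and 6(a), $q$ and $\dot q$ are square integrable on $[0,\infty)$. So is $\Delta$, by (A.1) below. Both $q$ and $\Delta$ have bounded derivatives, so they tend to zero. Each $\ell_i$ is monotone and hence converges.

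At any limit point, all $\kappa_i$ equal a value $\kappa_\infty$ satisfying $\sum_i2\alpha(\ell_i(\infty),\kappa_\infty)=2\pi p$. Since $e>0$, this value is unique, so the link states converge. If $\kappa_\infty=0$, all links would point in one direction and the loop could not close.

Hence $p\ne0$, and the limit of $\Gamma$ is a circle traversed $|p|$ times. It has $A=\pi pR^2$ and $L=2\pi|p|R$. By (7), $|p|\le C$, so $R$ is of order $n$. Lemma 6(a),(c) give $|A(\infty)-A(0)|\le Cn$, which proves the formula for $R$.

It follows that $\sum_i\bar\rho_i=2\sqrt{\pi pA(0)}+O(1)$. By Lemma 6(d), the value $\lambda'=\Lambda(\infty)/n$ satisfies the gap formula in (8), and so it satisfies (9) up to $O(n^{1/2})$. The left side of (9) is strictly decreasing, with derivative at most $-cn$ near $\lambda'$. Thus (9) has a unique solution, and $\lambda=\lambda'+O(n^{-1/2})$. $\square$

The radius formula does not involve the law. The gap formula involves it only through $b$.

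### 4.2 A region of attraction that does not shrink

**Theorem 9.** Given $(I,M)$, there is $\epsilon>0$ such that the following holds for large $n$. Let the initial state be $(I,M)$-admissible, with $p=\pm1$ and $pQ(0)\ge1-\epsilon$. Then the solution is $(I',M')$-admissible for all $t\ge0$. The unicycles converge to a regular circular formation with a fixed center, its radius and gaps obey (8)–(9), and
$$1-|Q(t)|\le Ce^{-ct/n^4}.$$

Appendix A.4 gives the proof.

Since $\epsilon$ does not depend on $n$, the theorem covers samples of fixed noncircular curves, such as ellipses of small eccentricity. For these, Theorems 7 and 9 show that the time needed to halve $1-|Q|$ is of exact order $n^4$.

## 5 The macroscopic limit

We now describe the motion before this relaxation takes effect. No closeness to a circle is assumed.

Let $X(s,\tau)$ be a family of closed curves of length $L_*$, parametrized by arclength. Denote the tangent by $T$, the normal by $N=JT$, and the curvature by $K$. The *planar filament flow* is
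$$X_\tau=K_sN+\tfrac12K^2T.\tag{10}$$
It preserves arclength, and its curvature solves the modified Korteweg–de Vries equation (Goldstein and Petrich, 1991):
$$K_\tau=K_{sss}+\tfrac32K^2K_s .\tag{11}$$
For smooth periodic data, (11) has a smooth solution for all $\tau\in\mathbb R$ (Bourgain, 1993). Hence every smooth closed curve generates a global solution of (10). Self-intersections are allowed.

**Theorem 10.** Let $X$ be a smooth global solution of (10), and let $\tau_*>0$. Suppose that there are points $s_1<\dots<s_n<s_{n+1}=s_1+L_*$ with $n(s_{i+1}-s_i)\in I$ and
$$|z_i(0)-nX(s_i,0)|+|u_i(0)-T(s_i,0)|\le M/n\quad\text{for all }i.$$
With $h_0$ as in (5), define
$$\sigma:=\frac{\sum_ih_0(\rho_i(0))}{\sum_i\rho_i(0)} .$$
Then, for large $n$ and $0\le t\le\tau_*n^3$,
$$d_H\Big(\{z_1(t)/n,\dots,z_n(t)/n\},\ X(\cdot,\sigma t/n^3)\Big)\le Cn^{-1/2},$$
where $d_H$ is the Hausdorff distance. The constant and the threshold on $n$ also depend on $X$ and $\tau_*$.

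Appendix A.5 gives the proof.

The gaps need not vary slowly along the loop, and their order does not affect the limit. Each unicycle completes order $n^2$ laps during this interval, which averages them out.

## 6 Case study: the law of Yao, Yao and Hu

For (2), we have $b\equiv1$, $h_0(\rho)=\rho^3/6$ and $G(\rho)=\text{const}-\frac83\rho^{-3}$. Substituting these and rescaling $\lambda$ gives the following.

**Corollary 11.** Fix any gain $k$ in (2). Theorem 10 holds with
$$\sigma=\frac{\sum_i\rho_i(0)^3}{6\sum_i\rho_i(0)} .$$
Under the hypotheses of Theorem 9,
$$R=\sqrt{|A(0)|/\pi}+O(1),\qquad \bar\rho_i=\big(\rho_i(0)^{-3}+\lambda\big)^{-1/3}+O(n^{-1/2}),$$
where $\lambda$ solves $\sum_i(\rho_i(0)^{-3}+\lambda)^{-1/3}=2\sqrt{\pi|A(0)|}$.

The gain affects only the constants and the threshold on $n$. In the simulations of Yao et al. (2025), the sign of $k$ selects the direction of rotation. For the large loops of Theorem 9, the direction is instead that of the initial loop, for either sign of $k$.

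We also obtain convergence in a statistical sense.

**Corollary 12.** Under (2), consider initial states that satisfy the hypotheses of Theorems 9 and 10 as $n\to\infty$. Let the constants in these hypotheses be fixed, and let $X(\cdot,0)$ be a fixed curve of signed area $A_*>0$. Suppose that the empirical distribution of the initial gaps converges weakly to $\nu$. Then
$$\sigma\to\frac{\int\rho^3\,d\nu}{6\int\rho\,d\nu},\qquad \frac Rn\to\sqrt{\frac{A_*}\pi}.$$
The empirical distribution of the final gaps converges to the image of $\nu$ under $\rho\mapsto(\rho^{-3}+\lambda_*)^{-1/3}$, where $\lambda_*\ge0$ solves
$$\int(\rho^{-3}+\lambda_*)^{-1/3}\,d\nu=2\sqrt{\pi A_*}.$$

**Proof.** We have $A(0)/n^2\to A_*$ and $\int\rho\,d\nu=L_*\ge2\sqrt{\pi A_*}$, so $\lambda_*$ exists. The functions $\lambda\mapsto\frac1n\sum_i(\rho_i(0)^{-3}+\lambda)^{-1/3}$ are decreasing and converge to a strictly decreasing limit. Hence the roots in Corollary 11 converge to $\lambda_*$, and the claims follow. $\square$

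## 7 Concluding remarks

We have described large admissible loops in cyclic pursuit under any emergence-oriented law. Smooth loops move by the planar filament flow on the time scale $n^3$, and their isoperimetric ratio cannot change appreciably before time $n^4$. Nearly isoperimetric loops of turning number $\pm1$ then relax to a circle, with radius set by the enclosed area and gaps given by (8).

Several questions remain open. We do not prove that a loop far from a circle stays admissible beyond time $cn^4$, and the constant $\epsilon$ and the threshold on $n$ are not computed. Disordered initial clouds and distance-dependent neighborhoods are outside the present analysis. Finally, laws with $b\equiv3$ have $\sigma=0$. A formal expansion suggests that the mirror-symmetric ones follow curve diffusion on the time scale $n^4$, but we have not proved this.

## Appendix: Deferred proofs

Square brackets $[\,\cdot\,]$ denote the increment over the time interval of integration.

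### A.1 Proof of Lemma 4

(i) Write $\Omega=\kappa+\delta g$, where $g$ is smooth and $g(\rho,0,0)=(1-b)/\rho$. By (1),
$$(\dot\rho,\dot\alpha)=\delta\,(-\sin\alpha,\ B)+O(\delta^2),\qquad B(\rho,\alpha):=\frac{\cos\alpha}\rho-g(\rho,\alpha,0).$$
Note that $B(\rho,0)=b/\rho>0$. Let $\ell(\rho,\alpha)$ be the value at $\alpha=0$ of the solution of $d\rho/d\alpha=-\sin\alpha/B$ through $(\rho,\alpha)$. Then $\ell=\rho+O(\alpha^2)$. By construction, $\dot\ell$ is a smooth function of the link state that is divisible by $\delta^2$. At $\alpha=0$ it equals $\cos\delta-1$.

Differentiating $\kappa$ along (1) gives
$$q:=\dot\kappa=\frac2{\rho^2}\big(\sin\delta-\rho\,\delta g\cos\alpha\big).$$
The map $(\rho,\alpha,\delta)\mapsto(\ell,\kappa,q)$ fixes the axis and has Jacobian $\operatorname{diag}(1,2/\rho,2b/\rho^2)$ there. It is therefore a diffeomorphism near any compact segment of the axis, and $q=0$ exactly when $\delta=0$. This yields (3), with $a=gf$, $f_0=\ell^2/(2b)$ and $m_0=f_0^2/2$.

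Since $\rho=\ell+O(\kappa^2)$, we have $2\alpha=2\arcsin(\rho\kappa/2)=\ell\kappa+O(\kappa^3)$ and $e=\ell+O(\kappa^2)$. Divide the formula for $q$ by $q$ and let $q\to0$. This gives $2f=\rho^2+2\rho a\cos\alpha$, which implies (4).

(ii) In complex notation, the arc is
$$Z(x,t)=z_i+\int_0^xe^{j(\theta_i+\kappa_ix')}\,dx',\qquad 0\le x\le L_i .$$
Using $\omega_i=\kappa_i+a_iq_i$, we obtain
$$\partial_tZ=\partial_xZ+jq_i\int_0^x(a_i+x')e^{j(\theta_i+\kappa_ix')}\,dx',$$
and hence
$$V_i(x)=q_i\int_0^x(a_i+x')\cos\big(\kappa_i(x-x')\big)\,dx' .$$
Integrating in $x$ defines $h$ and gives $h_0=a_0\ell^2/2+\ell^3/6$, which is (5). The formula for $\dot A$ is the first variation of area.

The tangential component of $\partial_tZ$ equals $1$ at $x=0$ and has $x$-derivative $\kappa_iV_i$. Differentiating $Z(L_i,t)=z_{i+1}$ and taking tangential components gives $1+\kappa_ih_iq_i+\dot L_i=\cos\delta_i$. This proves (6). $\square$

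### A.2 Proof of Lemma 5

*A storage function for one link.* Write $2\alpha+\delta=\Psi(\ell,\kappa,q)$, and let $\omega_+$ be the turning rate of the leader. By (1) and (3),
$$\omega_+-\omega=\Psi_q\dot q+P,\qquad P:=\Psi_\kappa q-\Psi_\ell mq^2 .$$
Consequently, $\Delta_i=\kappa_{i+1}-\kappa_i$ satisfies
$$\Delta_i=(\Psi_q)_i\,\dot q_i+P_i+a_iq_i-a_{i+1}q_{i+1},\qquad \|\Delta\|\le C(\|q\|+\|\dot q\|).\tag{A.1}$$
Define
$$H:=H^0+\int_0^q2(\omega-\mu+P)\Psi_q\,dq',\qquad H^0:=\int_\mu^\kappa2(x-\mu)\,e(\ell,x)\,dx,$$
where the first integral is taken at fixed $(\ell,\kappa)$. Expanding the square of $\omega_+-\mu$ gives the exact identity
$$\dot H=(\omega_+-\mu)^2-(\omega-\mu)^2-\Psi_q^2\dot q^2+\mathcal R,\tag{A.2}$$
with
$$\mathcal R:=H_\kappa q-H_\ell mq^2-2(\omega-\mu)P-P^2 .$$

Put $\tilde\kappa=\kappa-\mu$ and expand in $q$, with all coefficients evaluated at $q=0$:
$$P=eq+(f_\kappa-2m\alpha_\ell)q^2+O(|q|^3),\qquad H_\kappa=2\tilde\kappa e+2(f+\tilde\kappa f_\kappa)q+O(q^2).$$
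The terms of $\mathcal R$ that are linear in $q$ cancel, leaving
$$\mathcal R=\big(2f-2ae-e^2-mH^0_\ell+4m\tilde\kappa\alpha_\ell\big)q^2+O(|q|^3).$$
Now use (4), $H_\ell^0=O(\tilde\kappa^2)$ and $\alpha_\ell=O(|\kappa|)$. We find
$$\mathcal R=O\big((\kappa^2+\mu^2)q^2+|q|^3\big).$$

Moreover,
$$H=\ell\tilde\kappa^2+2f_0\tilde\kappa q+(a_0+\ell)f_0q^2+O\big((|\mu|+|\tilde\kappa|+|q|)(\tilde\kappa^2+q^2)\big).$$
The quadratic form has determinant $f_0\ell^2/2>0$. Thus, for large $n$, $H$ is comparable to $\tilde\kappa^2+q^2$, and $\Psi_q$ is bounded below by a positive constant. The constants in this step are independent of $M$.

*Summation over the loop.* With integrals over $[t_0,t_1]$, write
$$\mathsf S=\int\|q\|^2,\qquad \mathsf D=\int\|\dot q\|^2,\qquad \mathsf N=\int\sum_i\kappa_i^2q_i^2,\qquad \mathsf B=E_\mu(t_0)+E_\mu(t_1).$$
The first two terms on the right of (A.2) telescope. Since $|\mu|\le C/n$,
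$$E_\mu(t_1)+\mathsf D\le C_0\Big(E_\mu(t_0)+\mathsf N+\int\sum_i|q_i|^3\Big)+Cn^{-2}\mathsf S .\tag{A.3}$$

*The remainder.* Integrating by parts in time with $q_i=\dot\kappa_i$, and using (7),
$$\int\sum_i|q_i|^3=\Big[\sum_i\kappa_i|q_i|q_i\Big]-2\int\sum_i\kappa_i|q_i|\dot q_i\le Cn^{-1/2}\mathsf B+2\sqrt{\mathsf N\mathsf D}.$$
Let $y_i=\kappa_i-\bar\kappa$ and $\mathsf Y=\int\sum_iy_i^2q_i^2$. Then $\mathsf N\le2\mathsf Y+Cn^{-2}\mathsf S$, and
$$\mathsf Y=\frac13\Big[\sum_iy_i^3q_i\Big]+\int\dot{\bar\kappa}\sum_iy_i^2q_i-\frac13\int\sum_iy_i^3\dot q_i .$$
We have $\|y\|^2\le\min\{E_\mu,C/n\}$ and $|\dot{\bar\kappa}|\le n^{-1/2}\|q\|$. Since $y$ has mean zero, summing the increments of $y_i|y_i|$ gives $\max_iy_i^2\le2\|y\|\|\Delta\|$. Together with (A.1), this yields
$$\sum_iy_i^6\le4\|y\|^4\|\Delta\|^2\le Cn^{-2}(\|q\|+\|\dot q\|)^2 .$$
The Cauchy–Schwarz inequality now gives
$$\mathsf Y\le Cn^{-1}\big(\mathsf B+\sqrt{\mathsf S\mathsf Y}+\sqrt{\mathsf S\mathsf D}+\mathsf D\big).$$
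By Young's inequality, for any $\eta>0$ and all $n$ large enough depending on $\eta$,
$$\mathsf N+\int\sum_i|q_i|^3\le\eta(\mathsf B+\mathsf D)+C_\eta n^{-2}\mathsf S .$$
Taking $\eta=1/(2C_0)$ in (A.3) proves the lemma. $\square$

### A.3 Proof of Lemma 6

We have $L=\sum_i\ell_i+O(1/n)$ and $c\le m\le C$. Hence (3) gives (b), and also $\Lambda\le Cn$. Lemma 5 with $\mu=0$ then gives $\int_0^t\|\dot q\|^2\le C/n$. Therefore
$$\Lambda=\Big[\sum_i\kappa_iq_i\Big]-\int\sum_i\kappa_i\dot q_i\le\frac{C(1+\sqrt t)}n,$$
which proves (a).

For (c), observe that
$$h_iq_i=\frac d{dt}\int_0^{\kappa_i}h(\ell_i,x,0)\,dx+O(q_i^2),$$
and use (6) and $\sum_i|\kappa_i|\le C$.

For (d), we show that the quantities $\Lambda_i=\int_0^tq_i^2$ are nearly equal. Write $\|x\|_t^2=\int_0^t\|x\|^2$ and $w_i=q_i+q_{i+1}$, and note that $\dot\Delta_i=q_{i+1}-q_i$. The bounds above and (A.1) give
$$\|q\|_t+\|\Delta\|_t\le Cn^{1/2},\qquad \|\dot q\|_t+\|\dot w\|_t+\|\ddot\Delta\|_t\le Cn^{-1/2}.$$
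Integrating by parts,
$$\|\dot\Delta\|_t^2\le C/n+\|\Delta\|_t\|\ddot\Delta\|_t\le C .$$
Similarly,
$$\int\sum_iq_i^4=\Big[\sum_i\kappa_iq_i^3\Big]-3\int\sum_i\kappa_iq_i^2\dot q_i\le Cn^{-2}+Cn^{-1}\Big(\int\sum_iq_i^4\Big)^{1/2},$$
so $\int\sum_iq_i^4\le Cn^{-2}$.

In (A.1), replace $P_i/q_i$, $a_i$ and $a_{i+1}$ by their values at $\kappa=q=0$. This changes each by $O(n^{-1/2})$. Then substitute $q_i=(w_i-\dot\Delta_i)/2$ and $q_{i+1}=(w_i+\dot\Delta_i)/2$. We obtain
$$\Delta_i=\gamma_iw_i+r_i,\qquad \gamma_i=\tfrac12\big(\ell_i+a_0(\ell_i)-a_0(\ell_{i+1})\big),\qquad \|r\|_t\le C .$$
Hence
$$\Lambda_{i+1}-\Lambda_i=\int\dot\Delta_iw_i=\Big[\Delta_iw_i-\tfrac12\gamma_iw_i^2\Big]+\frac12\int\dot\gamma_iw_i^2-\int r_i\dot w_i .$$
By (3), $|\dot\gamma_i|\le C(q_i^2+q_{i+1}^2)$. Summing absolute values gives $\sum_i|\Lambda_{i+1}-\Lambda_i|\le Cn^{-1/2}$. Thus $\Lambda_i=\Lambda/n+O(n^{-1/2})$, and in particular $\Lambda_i\le C$.

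Finally, $\frac d{dt}G(\ell_i)=-(1+O(n^{-1/2}))q_i^2$ and $\rho_i=\ell_i+O(1/n)$. This proves (d). $\square$

### A.4 Proof of Theorem 9

Reflection turns an emergence-oriented law into another one with the same $b$, so we may assume $p=1$.

*Global existence.* Take $\epsilon\le1/2$. While the solution is $(I',M')$-admissible, Lemma 6 gives $A(t)=A(0)+O(n)\ge cn^2$. The isoperimetric inequality and Lemma 6(b) yield
$$c\Lambda(t)\le L(0)-2\sqrt{\pi A(t)}+C/n\le C\epsilon n+C .$$
For small $\epsilon$ and large $n$, this keeps $\Lambda$ below $\epsilon_1n/2$. By Theorem 7, the solution is admissible for all time. Theorem 8 gives convergence to a regular formation, together with (8)–(9).

*The deficit.* Let
$$\bar E(t)=E_{\bar\kappa(t)}(t),\qquad \mathcal D=L-2\sqrt{\pi A},\qquad \kappa^*=\sqrt{\pi/A}.$$
From $2\pi=\sum_i(\kappa_iL_i+\delta_i)$ we obtain $|2\pi/L-\bar\kappa|\le C(\bar E/n)^{1/2}$. Hence the tangent angle of $\Gamma$ at arclength $s$ differs from $2\pi s/L$ by a constant plus $O((n\bar E)^{1/2})$.

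Let $t_l$ be the Fourier coefficients of the unit tangent of $\Gamma$, viewed as a complex function. Then $t_0=0$, $\sum_l|t_l|^2=1$ and $Q=\sum_{l\ne0}|t_l|^2/l$. Therefore
$$1-Q\le2\sum_{l\ne1}|t_l|^2\le Cn\bar E,\qquad \mathcal D\le Cn^2\bar E .\tag{A.4}$$
Since $\bar E\le C/n$, it follows that $|\kappa^*-2\pi/L|\le C\bar E\le C(\bar E/n)^{1/2}$. Thus $\|\kappa-\kappa^*\|^2\le C\bar E$.

By (6),
$$\dot{\mathcal D}=-\sum_i(1-\cos\delta_i)-\sum_i(\kappa_i-\kappa^*)h_iq_i,\qquad |\dot\kappa^*|\le Cn^{-5/2}\|q\| .$$
To remove the second sum, set
$$\mathcal F=\mathcal D+\sum_i\int_{\kappa^*}^{\kappa_i}(x-\kappa^*)\,h(\ell_i,x,0)\,dx .$$
Then $|\mathcal F|\le Cn^2\bar E$. For large $n$,
$$\begin{aligned}\dot{\mathcal F}&\le-\sum_i(1-\cos\delta_i)+Cn^{-1/2}\|q\|^2+Cn^{-2}\|q\|\bar E^{1/2}\\&\le-c\|q\|^2+Cn^{-4}\bar E .\end{aligned}\tag{A.5}$$

*Exponential decay.* Fix $t$ and let $\mathsf S=\int_t^\infty\|q\|^2$, which is finite. The inequality $\|\kappa-\bar\kappa\|\le n\|\Delta\|$ and (A.1) give $\bar E\le Cn^2(\|q\|^2+\|\dot q\|^2)$. Apply Lemma 5 with $\mu=\bar\kappa(t)$, noting that $\bar E\le E_\mu$ at all times. We obtain
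$$\sup_{t'\ge t}\bar E(t')\le C\bar E(t)+Cn^{-2}\mathsf S,\qquad \int_t^\infty\bar E\le Cn^2\big(\bar E(t)+\mathsf S\big).$$
Since $\mathcal F\to0$, integrating (A.5) gives
$$c\,\mathsf S\le Cn^2\bar E(t)+Cn^{-2}\big(\bar E(t)+\mathsf S\big).$$
So $\mathsf S\le Cn^2\bar E(t)$ for large $n$, and hence
$$\sup_{t'\ge t}\bar E(t')\le C\bar E(t),\qquad \int_t^\infty\bar E\le Cn^4\bar E(t).$$
The second inequality makes $\int_t^\infty\bar E$ decay at the rate $c/n^4$. The first gives $n^4\bar E(t+n^4)\le C\int_t^\infty\bar E$. Together they yield $\bar E(t)\le C\bar E(0)e^{-ct/n^4}$. The bound on $Q$ follows from (A.4) and $\bar E(0)\le C/n$.

Finally, $q_i$ decays exponentially, and so does $\omega_i-1/R$. The point $z_i+RJu_i$ has velocity $(1-R\omega_i)u_i$ and therefore converges. The limits agree for all $i$ because the link states converge to a circular formation. $\square$

### A.5 Proof of Theorem 10

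The hypotheses give $\alpha_i(0),\delta_i(0)=O(1/n)$. By Theorem 7, the solution is admissible on $[0,\tau_*n^3]$ for large $n$, with suitable fixed constants. Put $\tau=t/n^3$ and $Y(s,\tau)=X(s,\sigma\tau)$. From now on, $T,N,K$ refer to $Y$. Since $\sigma$ is bounded, the derivatives of $Y$ are bounded uniformly in $n$.

*Step 1: a distance functional.* For small $r_0\le1/4$, the map $(s,r)\mapsto x=Y+rN$ is a local diffeomorphism on the annulus $|r|<2r_0$. We work on this annulus, taking $\nabla$ and $\partial_\tau$ in the local coordinates $(x,\tau)$. Self-intersections of $Y$ then play no role.

The curve $\Gamma(0)/n$ lifts to a closed curve that goes once around the annulus. The lift can be continued as long as it stays in $|r|\le r_0$. All estimates below refer to this time interval. The symbol $\oint$ denotes integration over the lifted curve, with respect to arclength unless a one-form is shown.

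Define
$$\zeta=(1-r^2)T,\qquad \phi=\operatorname{curl}\zeta,\qquad \Phi=\oint\zeta\cdot dx,\qquad \mathcal E=\frac Ln-\Phi .$$
Write the unit tangent of $\Gamma$ as $u=\cos\vartheta\,T+\sin\vartheta\,N$. Then
$$\mathcal E=\oint\big(r^2+(1-r^2)(1-\cos\vartheta)\big).$$
Along the curve, $r$ has arclength derivative $\sin\vartheta$. The one-dimensional Sobolev inequality and the initial hypothesis give
$$\max r^2\le C\mathcal E,\qquad \mathcal E(0)\le Cn^{-2}.\tag{A.6}$$

*Step 2: the role of equation (11).* Set $U=\nabla^2\phi(u,Ju)$ and $W=\partial_\tau\zeta\cdot u+\sigma U$. We claim that
$$\Big|\oint W\Big|\le C\mathcal E .\tag{A.7}$$
Denote the components of $\nabla^2\phi$ in the frame $(T,N)$ by $\phi_{TT},\phi_{TN},\phi_{NN}$. Then $W=F\cdot u+O(1-\cos\vartheta)$, where
$$F=\partial_\tau\zeta+\sigma\big(\phi_{TN}T+(\phi_{NN}-\phi_{TT})N\big).$$
With $\varpi=1-rK$, we have
$$\phi_{NN}=\phi_{rr},\qquad \phi_{TN}=\partial_r\Big(\frac{\phi_s}\varpi\Big),\qquad \phi_{TT}=\frac1\varpi\,\partial_s\Big(\frac{\phi_s}\varpi\Big)-\frac{K\phi_r}\varpi .$$

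On $r=0$ we have $\phi=K$ and $\partial_\tau\zeta\cdot T=\frac12\partial_\tau|\zeta|^2=0$. Also $\phi_{TN}=\partial_s(\phi_r+K^2/2)$ there. Hence $F$ has zero circulation along $r=0$.

Next, on $r=0$,
$$\begin{aligned}\operatorname{curl}F&=\partial_\tau\phi+\sigma\big(\partial_s(\phi_{NN}-\phi_{TT})-\partial_r(\varpi\phi_{TN})\big)\\&=\partial_\tau\phi-\sigma\big(K_{sss}+K^2K_s-K_s\phi_r\big).\end{aligned}$$
Differentiating $\phi(Y(s,\tau),\tau)=K$ and using (10)–(11) gives
$$\partial_\tau\phi+\sigma\big(K_s\phi_r+\tfrac12K^2K_s\big)=\sigma\big(K_{sss}+\tfrac32K^2K_s\big).$$
Thus $\operatorname{curl}F=0$ on $r=0$.

Write $F\cdot dx=F_1\,ds+F_2\,dr$ and subtract the differential of $\int_0^rF_2\,dr'$. What remains is
$$\Big(F_1(s,0)+\int_0^r(\partial_rF_1-\partial_sF_2)\,dr'\Big)ds=\big(F_1(s,0)+O(r^2)\big)\,ds .$$
The first term integrates to zero around the annulus. This proves (A.7).

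*Step 3: evolution of $\Phi$.* Write $g_1\approx g_2$ if
$$\Big|\int_0^t(g_1-g_2)\Big|\le\frac{C\big(1+\sqrt{\Lambda(t)}\big)}n$$
for all times $t$ under consideration. From (7) and $t\le\tau_*n^3$,
$$\int\sum_i|q_i|\le Cn^2\sqrt\Lambda,\qquad \int\sum_i(|\kappa_i|+|q_i|)|q_i|\le Cn\sqrt\Lambda .\tag{A.8}$$
For fields, a subscript $i$ means evaluation at $(z_i/n,u_i,\tau)$. The transport formula for a circulation, Lemma 4(ii) and (A.8) give
$$\begin{aligned}\dot\Phi&=n^{-3}\oint\partial_\tau\zeta\cdot dx-n^{-2}\sum_i\int_0^{L_i}\phi V_i\\&\approx n^{-3}\oint\partial_\tau\zeta\cdot dx-n^{-2}\sum_ih_0(\ell_i)\phi_iq_i .\end{aligned}$$

Let $\Theta_i=\phi_i\kappa_i+n^{-1}(\nabla\phi)_i\cdot Ju_i$. Then $\sum_i|\Theta_i|\le C$. Since $\omega_i-\kappa_i=a_iq_i$,
$$\dot\Theta_i=\phi_iq_i+n^{-2}U_i+O\big(n^{-1}|q_i|+n^{-3}|\kappa_i|+n^{-4}\big).$$
Multiply by $n^{-2}h_0(\ell_i)$, sum, and integrate by parts using $\dot\ell_i=O(q_i^2)$. By (A.8),
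$$\dot\Phi\approx n^{-3}\oint\partial_\tau\zeta\cdot dx+n^{-4}\sum_ih_0(\ell_i)U_i .\tag{A.9}$$

*Step 4: averaging the gaps.* Taylor's formula gives
$$U_{i+1}-U_i=\ell_i\dot U_i+O\big(n^{-2}+\kappa_i^2+|q_i|\big).$$
Because $\ell_i$ is monotone and bounded, $\int\ell_i\dot U_i=O(1)$. Hence, by (7) and (A.8),
$$\sum_i\Big|\int(U_{i+1}-U_i)\Big|\le Cn^2\big(1+\sqrt\Lambda\big).$$
The constants $\chi_i=h_0(\rho_i(0))-\sigma\rho_i(0)$ are bounded, and they sum to zero by the definition of $\sigma$. Therefore
$$n^{-4}\sum_i\chi_iU_i=n^{-4}\sum_i\chi_i(U_i-U_1)\approx0 .$$
By (3),
$$\sum_i|h_0(\ell_i)-\sigma\ell_i-\chi_i|\le C(\Lambda+1/n).$$
Also, $U$ varies by $O(1/n+|\kappa_i|)$ along arc $i$, so $n^{-4}\sum_i\ell_iU_i\approx n^{-3}\oint U$. Thus (A.9) becomes
$$\dot\Phi\approx n^{-3}\oint W+O(n^{-4}\Lambda).$$

*Step 5: conclusion.* Combine the last relation with (A.6), (A.7) and Lemma 6(b). This gives
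$$\mathcal E+\frac{c\Lambda}n\le\frac{C(1+\sqrt\Lambda)}n+C\int_0^\tau\Big(\mathcal E+\frac\Lambda n\Big)d\tau' .$$
Absorb $\sqrt\Lambda$ by Young's inequality and apply Gronwall's lemma. We obtain $\mathcal E\le C/n$, so $|r|\le Cn^{-1/2}$ by (A.6).

For large $n$, the lift therefore never reaches $|r|=r_0$, and the estimate holds on all of $[0,\tau_*n^3]$. Each $z_i/n$ lies within $Cn^{-1/2}$ of $Y$. Conversely, the lift goes around the annulus, so it meets every segment $s=\text{const}$. Since each arc of $\Gamma/n$ has length $O(1/n)$, every point of $Y$ lies within $Cn^{-1/2}$ of some $z_i/n$. $\square$
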